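\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\GG}{\mathbb{G}}

\title{Sequential causal inference for connected units:\\ the invariance principle by one-sided chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider an adaptive trial on $N$ interacting individuals, in which a counterfactual mean outcome is re-estimated after every round. The main theorem of Bibaut, Petersen, Vlassis, Dimakopoulou and van der Laan (2021) states that the rescaled sequence of targeted maximum likelihood estimates converges to a Wiener process. Its hardest step is an almost sure equicontinuity result, which they obtain from a Bernstein inequality for mixing sequences by chaining with adaptive truncation.

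We give a proof that needs neither tool. If a function is approximated from above by a decreasing sequence of brackets, every link of the chain is nonnegative, and only its lower tail matters. A short induction shows that this tail is sub-Gaussian at the scale of the $L_2$ norm, up to a logarithm, however large the supremum norm is. There is then nothing to truncate, and a union bound completes the chaining.

We obtain the same conclusion from fewer assumptions. We also account for the change of the influence function from one round to the next, which the original argument leaves untreated.
\end{abstract}

\section{Introduction}

We consider an experimenter who treats and measures $N$ individuals over successive rounds. The individuals may affect one another, as in an epidemic or on a web platform, and each treatment may depend on everything seen so far. After each round $t$, the experimenter computes an estimate $\widehat\Psi_t$ of the mean outcome $\Psi(q_0)$ under a counterfactual intervention.

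A valid rule for stopping such a trial early requires the joint law of these estimates. Theorem 8 of \citet{bibaut2021} provides it for the targeted maximum likelihood estimator (TMLE): as $T\to\infty$, the process
\[
x\mapsto x\sqrt{NT}\,\big(\widehat\Psi_{\lfloor xT\rfloor}-\Psi(q_0)\big),\qquad x\in[0,1],
\]
converges to a multiple of a Wiener process. We give a simpler proof of this theorem. There are two difficulties to overcome.

\paragraph{First difficulty.} The trial is a single dependent observation, so the nuisance parameter cannot be fitted on an independent sample. One must show that an empirical process, evaluated at a data-dependent function, tends to zero almost surely. The data are not stationary, and the indexing class is nonparametric and changes with $t$.

\paragraph{Second difficulty.} The influence function also changes with $t$. The leading term of each estimate is a sum of martingale differences, but these sums need not form a martingale as $t$ varies.

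\subsection{Existing work}

\paragraph{Chaining with brackets.} Bernstein's inequality involves both the $L_2$ norm and the supremum norm of a function, whereas $L_2$ brackets control only the former. The standard remedy is the adaptive truncation of \citet{bass1985} and \citet{ossiander1987}: at each point of the sample space, the chain is stopped when the bracket first becomes too wide. See \citet{pollard2002} for an account, and \citet{doukhan1995} for $\beta$-mixing sequences.

\paragraph{Empirical processes of strongly mixing data.} Chaining with moment bounds \citep{andrews1994,scholze2024} requires far smaller bracketing numbers than those allowed here. \citet{bibaut2021} combine adaptive truncation with the Bernstein inequality of \citet[Theorem 2]{merlevede2009}, and we know of no other proof of their theorem. The closest recent work is that of \citet{dedecker2026}, who prove a bracketing central limit theorem for stationary, geometrically $\alpha$-mixing sequences. They use the same two tools.

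\paragraph{Lower tails of nonnegative sums.} A sum of independent nonnegative variables has a sub-Gaussian lower tail governed by second moments alone \citep{maurer2003}. Bounds of this kind for dependent data, under a different dependence condition, are used by \citet{ziemann2022} to analyze least squares.

\subsection{Contributions and comparison with past work}

Our main contribution is a proof of a bracketing maximal inequality that uses only lower tails. Making successive approximations nested is a routine step in chaining \citep[proof of Theorem 2.5.6]{vdvw1996}. We observe that nested upper brackets give links of one sign, and that this makes truncation unnecessary. We have not seen this observation elsewhere.

The tail bound we need is of Hoeffding type, and we prove it directly. The proof halves an interval and bounds a gap between the two parts deterministically. This device is due to \citet[proof of inequality (4.6)]{merlevede2009}, who apply it to variables bounded on both sides, as one step towards their Bernstein inequalities. We note that an upper bound on the variables and a variance bound suffice, and we need none of their other steps.

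These two short arguments replace the following parts of the original proof: the Bernstein inequality, with its repeated extraction of Cantor-like sets; the conditional maximal inequality for finite classes (Lemma 6 there); and the truncation levels, point-dependent depths, and separate estimates for roots, links and tips (Theorem 11 there).

From \citet{bibaut2021} we keep the expansion of the estimator, the union bound over rounds, and the use of McLeish's martingale limit theorem with Chebyshev's inequality. They apply that theorem with the influence function frozen at the final round. We add the comparison with the actual leading term, which resolves the second difficulty. Only this added step uses Burkholder's inequality and Kolmogorov's tightness criterion. We quote no result on empirical processes or on mixing sequences.

\subsection{Paper organization}

Section \ref{sec:formulation} sets up the problem. Section \ref{sec:analysis} states the results for each term of the estimator's expansion, deduces the invariance principle, and compares its hypotheses with the original ones. The empirical process bounds are proved in appendix \ref{app:ep}, and the leading term is treated in appendix \ref{app:leading}.

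\section{Problem formulation}\label{sec:formulation}

\subsection{Observed data}

The number $N$ of individuals is fixed. In round $t$, treatments $A(t,1),\ldots,A(t,N)$ are assigned, and then measurements $L(t,1),\ldots,L(t,N)$ are recorded. Let $L(t,i)^-$ denote all the variables that precede $L(t,i)$ in this order. The \emph{context} $C(t,i)$ is a given finite-dimensional function of $L(t,i)^-$. We work with the single sequence
\[
X_k:=(C(t,i),L(t,i)),\qquad k=(t-1)N+i.
\]

\subsection{Statistical model and target parameter}

\begin{assumption}[Common transition density]\label{as:model}
There is a conditional density $q_0$ such that, for all $t$ and $i$, the density of $L(t,i)$ given $L(t,i)^-$ is $q_0(\cdot\mid C(t,i))$.
\end{assumption}

Fix a horizon $\tau$ and a counterfactual treatment rule $g^*$. Let $P_{q,g^*}$ be the law of the first $\tau$ rounds when treatments are drawn from $g^*$ and measurements from $q$. The outcome is $Y:=N^{-1}\sum_{i=1}^N f_Y(L(\tau,i))$, with $f_Y$ bounded. The target is $\Psi(q_0)$, where $\Psi(q):=E_{q,g^*}Y$.

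\subsection{Canonical gradient}

Let $h_{t,i}(q)$ be the density of $C(t,i)$ under $q$ and the design of the trial, and put $\bar h_T(q):=(NT)^{-1}\sum_{t\le T}\sum_{i\le N}h_{t,i}(q)$. Let $h^*_{s,j}(q)$ be the density of $C(s,j)$ under $P_{q,g^*}$. With the convention $0/0=0$, define
\begin{align*}
\phi_{s,j}(q)(c,l)&:=E_{q,g^*}[Y\mid C(s,j)=c,\ L(s,j)=l]-E_{q,g^*}[Y\mid C(s,j)=c],\\
D_T(q)(c,l)&:=\sum_{s=1}^\tau\sum_{j=1}^N\frac{h^*_{s,j}(q)(c)}{\bar h_T(q)(c)}\,\phi_{s,j}(q)(c,l).
\end{align*}
This is the function $\bar D_{T,N}(q)$ from which \citet[Section 4]{bibaut2021} build their estimators. We use only this formula, and not the fact that it represents the canonical gradient. The argument $q$ is omitted when $q=q_0$.

\section{Construction and analysis of the estimators}\label{sec:analysis}

Let $\widehat q_T$ be an estimate of $q_0$ computed from $T$ rounds, with values in a class $\mathcal Q$.

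\paragraph{TMLE.} Here $\widehat\Psi_T:=\Psi(\widehat q_T)$, where $\widehat q_T$ is the estimate after targeting, so that $(NT)^{-1}\sum_{k\le NT}D_T(\widehat q_T)(X_k)=o((NT)^{-1/2})$ almost surely.

\paragraph{One-step estimator.} Here $\widehat\Psi_T:=\Psi(\widehat q_T)+(NT)^{-1}\sum_{k\le NT}D_T(\widehat q_T)(X_k)$, and no targeting is needed.

\medskip
We define the leading term, the empirical process and the remainder by
\begin{gather*}
S_T:=\sum_{k\le NT}D_T(X_k),\qquad
\GG_nf:=\frac1{\sqrt n}\sum_{k\le n}\big(f(X_k)-Ef(X_k)\big),\\
R_T(q):=\Psi(q)-\Psi(q_0)+\frac1{NT}\sum_{k\le NT}E\,D_T(q)(X_k),
\end{gather*}
with $S_0:=0$. A random $f$ or $q$ is substituted after the expectations are taken. Lemma \ref{lem:structure} below gives $ED_T(X_k)=0$. Adding up the definitions then shows that, for either estimator, almost surely,
\begin{equation}\label{eq:expansion}
\widehat\Psi_T-\Psi(q_0)=\frac{S_T}{NT}+\frac{\GG_{NT}\big(D_T(\widehat q_T)-D_T\big)}{\sqrt{NT}}+R_T(\widehat q_T)+o\big((NT)^{-1/2}\big).
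\end{equation}

\subsection{Boundedness and centering of the canonical gradient}

\begin{assumption}[Marginal densities]\label{as:densities}
There are a density $h_\infty$ and a constant $B$ such that $h^*_{s,j}\le B\bar h_T$ and $h^*_{s,j}\le Bh_\infty$ for all $s,j,T$. For each $t$ and $i$, $\bar h_T^{-1}-h_\infty^{-1}\to0$ in $L_2(h_{t,i})$ as $T\to\infty$.
\end{assumption}

Let $\nu$ be the measure $q_0(l\mid c)\,dl\,dc$, so that $(C(t,i),L(t,i))$ has density $h_{t,i}(c)$ with respect to $\nu$. Put $G:=\sum_{s,j}h^*_{s,j}\phi_{s,j}$. Then $D_T=G/\bar h_T$, with a numerator that does not depend on $T$. Define
\[
D_\infty:=G/h_\infty,\qquad \sigma^2:=\int D_\infty^2h_\infty\,d\nu .
\]
This is the asymptotic variance $\sigma^2_{0,\infty,N}$ of \citet{bibaut2021}. As in their theorem, which divides by it, we take it to be positive.

\begin{lemma}\label{lem:structure}
Suppose that assumptions \ref{as:model} and \ref{as:densities} hold. There is a constant $K$ such that, $\nu$-almost everywhere and for all $T$,
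\[
|D_T|\le K,\qquad |D_\infty|\le K,\qquad D_T\bar h_T=D_\infty h_\infty=G.
\]
For each $T$, $(D_T(X_k))_{k\ge1}$ is a martingale difference sequence in the filtration of $(X_k)$.
\end{lemma}

\begin{proof}
Since $|\phi_{s,j}|\le2\|f_Y\|_\infty$, we have $|G|\le K\min(\bar h_T,h_\infty)$ with $K:=2\tau NB\|f_Y\|_\infty$. This gives the display. Under $P_{q_0,g^*}$, the density of $L(s,j)$ given $C(s,j)$ is $q_0$, so the tower property gives $\int G(c,l)q_0(l\mid c)\,dl=0$ for almost every $c$. Assumption \ref{as:model} now yields $E[D_T(X_k)\mid L(t,i)^-]=0$ for $k=(t-1)N+i$. Finally, $X_1,\ldots,X_{k-1}$ are functions of $L(t,i)^-$.
\end{proof}

\subsection{Weak invariance principle for the leading term}

Let $\rho(n)$ be the supremum, over $k$, of the maximal correlation between square-integrable functions of $X_k$ and of $X_{k+n}$.

\begin{assumption}[$\rho$-mixing]\label{as:rho}
The constant $\kappa:=1+2\sum_{n\ge1}\rho(n)$ is finite.
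\end{assumption}

A covariance at lag $n$ is at most $\rho(n)$ times the average of the two variances. Hence, for finite sums of square-integrable terms,
\begin{equation}\label{eq:var}
\Var\Big(\sum_kf_k(X_k)\Big)\le\kappa\sum_k\Var f_k(X_k).
\end{equation}

Throughout, $W$ denotes a standard Wiener process.

\begin{theorem}[Weak convergence of the leading term]\label{thm:leading}
Suppose that assumptions \ref{as:model}--\ref{as:rho} hold. Then $\{S_{\lfloor xT\rfloor}/\sqrt{NT}:x\in[0,1]\}$ converges weakly to $\sigma W$ in $\mathbb D([0,1])$.
\end{theorem}

The proof is in appendix \ref{app:leading}.

\subsection{Almost sure negligibility of the empirical process term}

Let $\alpha(n)$ be the supremum of $|P(E\cap F)-P(E)P(F)|$ over all $k$, all events $E$ determined by $(X_i)_{i\le k}$, and all events $F$ determined by $(X_i)_{i\ge k+n}$.

\begin{assumption}[Geometric $\alpha$-mixing]\label{as:alpha}
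For some $b>0$, $\alpha(n)\le e^{-bn}$ for all $n\ge1$.
\end{assumption}

\begin{assumption}[Consistency of the estimated gradient]\label{as:rate}
There are numbers $a_T>0$, with $a_T^\eta\log T\to0$ for every $\eta>0$, such that
\[
\sup_{T\ge1}a_T^{-1}\|D_T(\widehat q_T)-D_T\|_\infty<\infty\quad\text{almost surely.}
\]
\end{assumption}

Put $\|f\|:=\sup_k(Ef(X_k)^2)^{1/2}$. An $\epsilon$-bracket is a set $\{f:w\le f\le v\}$, where $w$ and $v$ are measurable and $\|v-w\|\le\epsilon$. Let $N_{[\,]}(\epsilon,\mathcal F)$ be the least number of $\epsilon$-brackets that cover $\mathcal F$.

\begin{assumption}[Bracketing entropy]\label{as:entropy}
There are $H<\infty$ and $p\in(0,2)$ such that $\log N_{[\,]}(\epsilon,\{D_T(q):q\in\mathcal Q\})\le H\epsilon^{-p}$ for all $T$ and all $\epsilon\in(0,1]$.
\end{assumption}

\begin{theorem}[Almost sure equicontinuity]\label{thm:equicont}
Suppose that assumptions \ref{as:rho}--\ref{as:entropy} hold. Then $\GG_{NT}(D_T(\widehat q_T)-D_T)\to0$ almost surely as $T\to\infty$.
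\end{theorem}

The proof is in appendix \ref{app:ep}.

\subsection{Weak invariance principle for the estimators}

No estimate exists before the first round, so we set the process below to zero for $x<1/T$.

\begin{theorem}[Weak invariance principle]\label{thm:main}
Suppose that assumptions \ref{as:model}--\ref{as:entropy} hold and that $R_T(\widehat q_T)=o((NT)^{-1/2})$ almost surely. Then, for the TMLE and for the one-step estimator,
\[
\Big\{x\sqrt{NT}\,\sigma^{-1}\big(\widehat\Psi_{\lfloor xT\rfloor}-\Psi(q_0)\big):x\in[0,1]\Big\}
\]
converges weakly to $W$ in $\mathbb D([0,1])$ as $T\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:expansion} and theorem \ref{thm:equicont}, $\widehat\Psi_t-\Psi(q_0)=S_t/(Nt)+\xi_t$, where $\sqrt t\,\xi_t\to0$ almost surely. Hence $\max_{t\le T}t|\xi_t|=o(\sqrt T)$ almost surely. If $t=\lfloor xT\rfloor\ge1$, then $0\le xT-t<1$, $xT\le2t$ and $|S_t|\le KNt$, so
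\[
\left|x\sqrt{NT}\big(\widehat\Psi_t-\Psi(q_0)\big)-\frac{S_t}{\sqrt{NT}}\right|\le\sqrt{\frac NT}\,\big(K+2t|\xi_t|\big).
\]
Almost surely, this tends to zero uniformly in $x$. The claim now follows from theorem \ref{thm:leading}.
\end{proof}

\subsection{Comparison with the original statement}

Theorem \ref{thm:main} has the conclusion of Theorem 8 of \citet{bibaut2021}, under the same condition on the remainder. The other hypotheses correspond as follows.

\begin{center}
\begin{tabular}{l|cccccc}
Assumption here & \ref{as:model} & \ref{as:densities} & \ref{as:rho} & \ref{as:alpha} & \ref{as:rate} & \ref{as:entropy}\\ \hline
Implied by their Assumptions & 3, 4 & 10, 11 & 15 & 14 & 16 & 17
\end{tabular}
\end{center}

\paragraph{Conventions made explicit.} The limit is taken with $N$ fixed, as in their Theorem 6. The conditions on $\widehat q_T$ concern the estimate that is actually plugged in, and the entropy constant does not depend on $T$. Their Section 4.1 takes the outcome to be bounded without listing this as an assumption. We use it only to bound the $\phi_{s,j}$, and such a bound is also all that they draw from their $\varphi$-mixing condition (Assumption 9).

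\paragraph{Conditions no longer needed.} We do not use the $\varphi$-mixing condition, the convergence in law of the contexts (Assumption 12), or the restriction $a_T^{-2}(\log T)^2/\sqrt T\to0$ in Assumption 16. Nor do we use Assumption 13, which asks that the sum of all pairwise $\alpha$-coefficients be $o(NT)$. The diagonal terms alone are of order $NT$, so $o((NT)^2)$ was presumably intended. Our proof relies on neither version.

\appendix

\section{Results on empirical processes of mixing sequences}\label{app:ep}

\subsection{A maximal inequality without truncation}

In this subsection, $(X_k)$ is any sequence that satisfies assumptions \ref{as:rho} and \ref{as:alpha}, and $C_0$ is a constant that depends only on $\kappa$ and $b$.

\begin{theorem}[Maximal inequality]\label{thm:max}
Let $\mathcal F$ be a class of measurable functions with values in $[-r,r]$. For $n\ge2$ and $x\ge0$, on an event of probability at least $1-2e^{-x}$,
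\[
\sup_{f\in\mathcal F}|\GG_nf|\le8C_0\log n\left(\int_0^r\sqrt{\log N_{[\,]}(\epsilon,\mathcal F)}\,d\epsilon+r\sqrt{1+x}\right).
\]
\end{theorem}

The proof uses one lemma, in which no supremum norm appears.

\begin{lemma}[Lower tail of a nonnegative function]\label{lem:tail}
If $g\ge0$ and $\|g\|\le\epsilon$, then, for $n\ge2$ and $y>0$,
\[
P\big[-\GG_ng>C_0\,\epsilon\sqrt y\,\log n\big]\le e^{-y}.
\]
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:tail}]
By scaling, take $\epsilon=1$. The variables $Z_k:=Eg(X_k)-g(X_k)$ are centered and have variance at most $1$. Because $g\ge0$, they also satisfy $Z_k\le1$. Write $Z_I:=\sum_{k\in I}Z_k$, fix $\lambda>0$, and set
\[
\Lambda(m):=\sup\big\{\log Ee^{\lambda Z_I}:I\text{ a possibly empty interval of at most $m$ indices}\big\}.
\]
Then $0\le\Lambda(m)\le\lambda m$.

\paragraph{Short intervals.} Suppose that $\lambda m\le1$. Since $e^z\le1+z+z^2$ for all $z\le1$, inequality \eqref{eq:var} gives
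\begin{equation}\label{eq:short}
\Lambda(m)\le\kappa\lambda^2m.
\end{equation}
This also holds when $m=1$ and $\lambda>1$, because then $\Lambda(1)\le\lambda\le\lambda^2$.

\paragraph{Long intervals.} Suppose that $m$ is even and $\lambda m>1$. Put $\ell:=\lfloor(\lambda m+\log m)/b\rfloor$, so that $\alpha(\ell+1)e^{\lambda m}\le1/m$. Cut $I$ into its first $m/2$ indices $I'$, a gap made of the next $\ell$ indices, and the rest $I''$, stopping early if $I$ is exhausted. The gap contributes at most $\ell$ to $Z_I$. The variables $U:=e^{\lambda Z_{I'}}$ and $V:=e^{\lambda Z_{I''}}$ lie in $[0,e^{\lambda m/2}]$, so
\[
\Cov(U,V)=\iint_{[0,e^{\lambda m/2}]^2}\Cov(\mathbf 1_{U>u},\mathbf 1_{V>v})\,du\,dv\le\alpha(\ell+1)e^{\lambda m}\le\frac1m .
\]
Therefore
\[
Ee^{\lambda Z_I}\le e^{\lambda\ell}\big(e^{2\Lambda(m/2)}+1/m\big)\le e^{\lambda\ell+2\Lambda(m/2)+1/m}.
\]
Since $1/m<\lambda<\lambda^2m$, we obtain
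\begin{equation}\label{eq:long}
\Lambda(m)\le2\Lambda(m/2)+\lambda^2m\Big(1+\frac{1+\log m}b\Big).
\end{equation}

\paragraph{Conclusion.} By induction on $j$, \eqref{eq:short} and \eqref{eq:long} give $\Lambda(2^j)\le2^j\lambda^2(\kappa+j+j(j+1)/b)$. Taking $j=\lceil\log_2n\rceil$ yields $\Lambda(n)\le\frac14C_0^2\lambda^2n(\log n)^2$, for a suitable $C_0$ and every $\lambda>0$. Markov's inequality with $\lambda=2\sqrt y/(C_0\sqrt n\log n)$ proves the claim.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:max}]
We may assume that the integral is finite. Since $-\mathcal F$ has the same bracketing numbers as $\mathcal F$, it suffices to bound $\sup_f\GG_nf$ with probability at least $1-e^{-x}$.

\paragraph{A decreasing chain.} Put $\epsilon_j:=2^{1-j}r$. For each $j\ge1$, cover $\mathcal F$ by $\mathcal N_j:=N_{[\,]}(\epsilon_j,\mathcal F)$ brackets of size $\epsilon_j$. Given $f\in\mathcal F$, let $v_j$ be the upper end of a bracket of this cover that contains $f$. Define
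\[
u_0:=r,\qquad u_j:=\min(u_{j-1},v_j),\qquad g_j:=u_{j-1}-u_j.
\]
Then $u_j\ge f$ and $\|u_j-f\|\le\epsilon_j$ for all $j\ge0$. Thus $0\le g_j\le u_{j-1}-f$, and so $\|g_j\|\le\epsilon_{j-1}$. As $f$ varies, the link $g_j$ ranges over at most $\mathcal N_1\cdots\mathcal N_j$ functions.

\paragraph{Control of the links.} Apply lemma \ref{lem:tail} to every possible link at depth $j$, with $y_j:=x+j+\sum_{i\le j}\log\mathcal N_i$. Outside an event of probability at most $\sum_{j\ge1}e^{-x-j}\le e^{-x}$,
\[
-\GG_ng_j\le C_0\,\epsilon_{j-1}\sqrt{y_j}\,\log n\qquad\text{for all }j\ge1\text{ and all }f\in\mathcal F.
\]

\paragraph{Summing over the chain.} For every $J$ we have $f=r-\sum_{j\le J}g_j-(u_J-f)$. The process $\GG_n$ vanishes on constants, and $-\GG_n(u_J-f)\le\sqrt n\,\epsilon_J$ because $u_J-f\ge0$. Letting $J\to\infty$ gives
\[
\GG_nf\le C_0\log n\sum_{j\ge1}\epsilon_{j-1}\sqrt{y_j}.
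\]
Now $\sqrt{y_j}\le j\sqrt{1+x}+\sum_{i\le j}\sqrt{\log\mathcal N_i}$, so the sum is at most
\[
8r\sqrt{1+x}+8\sum_{i\ge1}(\epsilon_i-\epsilon_{i+1})\sqrt{\log\mathcal N_i}.
\]
The last series is at most the entropy integral, since $N_{[\,]}(\epsilon,\mathcal F)$ is nonincreasing in $\epsilon$.
\end{proof}

\subsection{Equicontinuity}

\begin{proof}[Proof of theorem \ref{thm:equicont}]
Put $r_T:=\sqrt{a_T}$, which tends to zero, and consider the nonrandom class
\[
\mathcal F_T:=\big\{D_T(q)-D_T:q\in\mathcal Q,\ \|D_T(q)-D_T\|_\infty\le r_T\big\}.
\]
By assumption \ref{as:rate}, almost surely $D_T(\widehat q_T)-D_T\in\mathcal F_T$ for all large $T$. Translating a class or passing to a subclass does not increase its bracketing numbers, so $\mathcal F_T$ obeys the bound of assumption \ref{as:entropy}. Apply theorem \ref{thm:max} with $n=NT$ and $x=2\log T$. By the Borel--Cantelli lemma, almost surely, for all large $T$,
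\[
\big|\GG_{NT}(D_T(\widehat q_T)-D_T)\big|\le8C_0\log(NT)\left(\frac{\sqrt H\,r_T^{1-p/2}}{1-p/2}+r_T\sqrt{1+2\log T}\right).
\]
The right side tends to zero, because $r_T$ decays faster than every negative power of $\log T$.
\end{proof}

\section{Proofs for the analysis of the leading term}\label{app:leading}

\subsection{Stabilization of the canonical gradient}

For $1\le s\le t$, let $\Delta_{s,t}:=\sum_{k\le Ns}(D_t-D_s)(X_k)$. This is the change in the contribution of the first $s$ rounds when $D_s$ is replaced by $D_t$.

\begin{lemma}[Effect of updating the gradient]\label{lem:update}
Suppose that assumptions \ref{as:model} and \ref{as:densities} hold. There is a sequence $\delta_t\to0$ such that
\[
\left|\frac{ES_t^2}{Nt}-\sigma^2\right|\le\delta_t,\qquad
E\Delta_{s,t}^2\le N\min\big\{t(\delta_s+\delta_t),\ 4K^2(t-s)\big\}.
\]
\end{lemma}

\begin{proof}
Put $\delta_t:=\int|D_t-D_\infty|\,|G|\,d\nu$. Since $|G|\le K\bar h_1$, the measure $|G|\,d\nu$ is finite, and assumption \ref{as:densities} implies that $D_t\to D_\infty$ in this measure. Bounded convergence gives $\delta_t\to0$.

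Martingale differences are orthogonal, and $D_s\bar h_s=D_t\bar h_t=G$. Therefore $ES_t^2=Nt\int D_tG\,d\nu$, while $\sigma^2=\int D_\infty G\,d\nu$. This proves the first claim. For the same reasons,
\[
E\Delta_{s,t}^2=Ns\int(D_t-D_s)^2\,\bar h_s\,d\nu=N\int(D_t-D_s)\,D_t\,(s\bar h_s-s\bar h_t)\,d\nu.
\]
Both $s\bar h_s$ and $s\bar h_t$ lie between $0$ and $t\bar h_t$. The last integrand is thus at most $t|D_t-D_s|\,|G|$, which gives the bound $Nt(\delta_s+\delta_t)$. Also, $\bar h_t$ is a mixture of densities that gives weight $s/t$ to $\bar h_s$, so $\int|\bar h_s-\bar h_t|\,d\nu\le2(t-s)/t$. With $|(D_t-D_s)D_t|\le2K^2$, this gives the bound $4K^2N(t-s)$.
\end{proof}

\subsection{Proof of the weak convergence of the leading term}

We use three classical results.
\begin{enumerate}
\item[(a)] \citep[Theorem 3.2]{mcleish1974}. Let $(d_{T,k})_k$ be martingale differences for each $T$. Let $k_T(x)$ be integer-valued, nondecreasing and right-continuous, with $k_T(0)=0$. Suppose that, for each $x\in[0,1]$, $\max_{k\le k_T(x)}|d_{T,k}|\to0$ in $L_2$ and $\sum_{k\le k_T(x)}d_{T,k}^2\to x$ in probability. Then $\sum_{k\le k_T(\cdot)}d_{T,k}$ converges weakly to $W$ in $\mathbb D([0,1])$.
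\item[(b)] (Burkholder's inequality; \citealp[Theorem 2.10]{hall1980}). Martingale differences satisfy $E(\sum_kd_k)^4\le C\,E(\sum_kd_k^2)^2$, with $C$ universal.
\item[(c)] (Kolmogorov's criterion; \citealp[Theorem 12.3]{billingsley1968}). Continuous processes $\zeta_T$ with $\zeta_T(0)=0$ are tight in $C([0,1])$ if $E|\zeta_T(x)-\zeta_T(x')|^4\le C|x-x'|^2$ for all $T,x,x'$.
\end{enumerate}

\begin{proof}[Proof of theorem \ref{thm:leading}]
We identify the limit with the gradient frozen at round $T$, and then prove tightness for the actual process.

\paragraph{Finite-dimensional distributions.} Fix $x\in(0,1]$, put $s:=\lfloor xT\rfloor$, and let
\[
M_T(x):=\frac1{\sqrt{NT}}\sum_{k\le Ns}D_T(X_k)=\frac{S_s+\Delta_{s,T}}{\sqrt{NT}}.
\]
By lemma \ref{lem:update}, $M_T(x)-S_s/\sqrt{NT}\to0$ in $L_2$, and $EM_T(x)^2\to x\sigma^2$. The sum of squares $(NT)^{-1}\sum_{k\le Ns}D_T(X_k)^2$ has mean $EM_T(x)^2$. By \eqref{eq:var}, its variance is at most $\kappa K^4/(NT)$, so it tends to $x\sigma^2$ in probability. The summands of $M_T$ are bounded by $K/\sqrt{NT}$. Hence (a) shows that $M_T$ converges weakly to $\sigma W$, and the finite-dimensional distributions of $S_{\lfloor xT\rfloor}/\sqrt{NT}$ converge to those of $\sigma W$.

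\paragraph{Tightness.} For integers $0\le s<t$, write $S_t-S_s=\sum_{k\le Nt}d_k$, where $d_k:=(D_t-D_s)(X_k)$ for $k\le Ns$ and $d_k:=D_t(X_k)$ otherwise. These are martingale differences bounded by $2K$. For $Q:=\sum_kd_k^2$, lemma \ref{lem:update} gives $EQ\le5K^2N(t-s)$, and \eqref{eq:var} gives $\Var\,Q\le4\kappa K^2EQ$. By (b), and because $t-s\ge1$,
\begin{equation}\label{eq:fourth}
E(S_t-S_s)^4\le C_1(t-s)^2,
\end{equation}
where $C_1$ depends only on $K$, $N$ and $\kappa$.

Extend $S$ to real times by linear interpolation. Any interval splits into an interval with integer endpoints and at most two pieces of unit intervals. By Minkowski's inequality, \eqref{eq:fourth} therefore holds for real $s<t$ with constant $3^4C_1$. By (c), the processes $x\mapsto S_{xT}/\sqrt{NT}$ are tight in $C([0,1])$. Finally,
\[
E\sup_{x\in[0,1]}|S_{xT}-S_{\lfloor xT\rfloor}|^4\le\sum_{t=1}^TE(S_t-S_{t-1})^4\le C_1T.
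\]
After division by $\sqrt{NT}$, the interpolated process and the step process thus differ uniformly by $o_P(1)$. Both converge weakly to $\sigma W$.
\end{proof}

\end{document}
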